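# Noise in Place of Incoherence: Linear Convergence for Low-Rank plus Sparse Dirty Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for "dirty" statistical models update one component at a time. The loss sees only the sum of the components, so they can trade mass very slowly, and explicit linear rates have relied on incoherence or spikiness assumptions. We show that the noise in the data can replace these assumptions.

Consider the nuclear norm plus $\ell_1$ estimator $(\hat L,\hat S)$, with penalties $\lambda_L,\lambda_S$, for an arbitrary $q\times p$ signal in Gaussian noise of variance $\sigma^2$, where $q\le p$. Suppose that $\lambda_S\ge 13\lambda_L/\sqrt p$ and that at most $p/2$ singular values of the residual exceed $\lambda_L/2$. The second condition is automatic if $q\le p/2$. Then, with high probability, the minimizer is unique and alternating minimization converges to it linearly. After an explicitly bounded initial phase, the rate depends only on $K=\max(1,\|\hat L\|/\lambda_L)$ and $\rho=\min(1,\sigma\sqrt p/\lambda_L)$.

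With the usual tuning and $K/\rho$ polynomial in $p$, the condition number is $O(K^3/\rho^2)$, and a rank-one signal shows that this is sharp. The upper bounds extend to group sparsity, to well-conditioned regression, and to the latent variable graphical lasso without its semidefiniteness constraint.

## 1 Introduction

Many high-dimensional parameters are best described as a sum of simple pieces [26]. The leading example is a low-rank matrix plus a sparse one, which underlies robust PCA [7, 9] and graphical models with hidden variables [8]. The standard estimator minimizes

$$F(L,S)=\mathcal L(L+S)-\langle Y,L+S\rangle+\lambda_L\|L\|_*+\lambda_S\mathcal R(S),\tag{1}$$

where $Y$ summarizes the data, $\mathcal L$ is smooth and convex, and $\mathcal R$ is the $\ell_1$ norm or a group norm. The natural algorithm is alternating minimization, whose sweeps are

$$S_{t+1}\in\arg\min_S F(L_t,S),\qquad L_{t+1}\in\arg\min_L F(L,S_{t+1}).\tag{2}$$

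Applied to a quadratic model of the loss, (2) is the inner loop of the QUIC & DIRTY method of Hsieh, Dhillon, Ravikumar, Becker and Olsen [16]. Their convergence theory assumes that this loop returns an exact solution. It leaves open how many sweeps are needed, and hence the cost of the method.

The difficulty is the singular Hessian that they point out: the loss is constant along every direction $(\Delta,-\Delta)$. The usual remedy is to assume that the low-rank part is incoherent, so that it cannot imitate a sparse matrix. Noise looks useless here, since a change in $Y$ does not tilt the objective along $(\Delta,-\Delta)$. For polyhedral penalties it can indeed be useless. On $\frac12(y-x_1-x_2)^2+|x_1|+(1+\epsilon)|x_2|$ with $y$ large, alternating minimization transfers mass $\epsilon$ per sweep, however $y$ is perturbed.

Our **main contribution** is to show that the nuclear norm behaves differently. Noise pushes the singular vectors of the *estimator* away from all sparse vectors, even when those of the signal are sparse. Under the penalty and residual conditions in the abstract, $F$ therefore grows quadratically in both components, with a constant that **does not depend on the dimension**. We do not perturb the estimator or the algorithm, and we assume no incoherence, spikiness bound or strict complementarity.

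Our second contribution is a **matching lower bound** for the squared loss. Under the usual tuning and for polynomially bounded $K/\rho$, the worst-case condition number has order $K^3/\rho^2$. The cube has a simple source. Noise of size $\rho$ changes the nuclear norm of a spike of height $K$ by about $\rho^2/K$, and the second derivative of this term is of order $\rho^2/K^3$. Our upper bound shows that no interaction among spikes and sparse entries does worse.

**Outline of the paper.** Section 2 gives the setting and earlier work. Section 3 develops the two steps of the argument, and Section 4 states the convergence theorems. Section 5 gives guarantees in terms of the signal alone for two applications. All proofs are in the Appendix.

## 2 Background and Applications

**Notation.** The parameter space $\mathbb E$ is either $\mathbb R^{q\times p}$ with $q\le p$, or the symmetric $p\times p$ matrices. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms. The Euclidean norm of a vector is $|\cdot|$.

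The entries are partitioned into a grid of $m_1\times m_2$ tiles $g$, with $m_1=m_2$ in the symmetric case. We put $m=m_1m_2$ and $\mathcal R(S)=\sum_g\|S_g\|_F$. Single entries give the $\ell_1$ norm, and whole columns give outlier pursuit [25].

For a minimizer $(\hat L,\hat S)$ of (1), let $F^\star$ be its value and $\hat\Theta=\hat L+\hat S$. The *residual* is $Z=Y-\nabla\mathcal L(\hat\Theta)$.

**Definition 1.** The residual is *unsaturated* if at most $p/2$ of its singular values exceed $\lambda_L/2$.

The residual has at least $\operatorname{rank}\hat L$ singular values equal to $\lambda_L$, so this is a robust way of saying that $\hat L$ is far from having rank $p$. It always holds if $q\le p/2$. Section 5 verifies it for square matrices under conditions on the signal.

**Assumptions.** The function $\mathcal L$ is closed, convex, and differentiable on its domain, which is open. The data $Y$ have a density $f$. There are constants $\kappa\ge1$ and $\rho\in(0,1]$, an open convex set $\mathcal D\subset\operatorname{dom}\mathcal L$, and an open set $\mathcal Y$ of typical data, such that the following hold.

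- **(A1)** On $\mathcal D$, $\mathcal L$ is $C^2$ and $\kappa^{-1}I\preceq\nabla^2\mathcal L\preceq\kappa I$. For $Y\in\mathcal Y$, the function $\mathcal L-\langle Y,\cdot\rangle$ is bounded below, and $\Theta+X\in\mathcal D$ whenever $\|Y-\nabla\mathcal L(\Theta)\|\le\lambda_L$ and $\|X\|\le\lambda_L$.
- **(A2)** Let $\Theta,\Theta+X\in\mathcal D$, with $\operatorname{rank}X\le4$ and $\|X\|_F\le\rho\lambda_L$. Then the operator $\nabla^2\mathcal L(\Theta+X)-\nabla^2\mathcal L(\Theta)$ has rank at most $8p$ and norm at most $\kappa\|X\|_F/\lambda_L$. Moreover, for $Y\in\mathcal Y$,
$$f\big(Y+\nabla\mathcal L(\Theta+X)-\nabla\mathcal L(\Theta)\big)\ge e^{-\kappa p}f(Y).$$
- **(A3)** $p\ge9$ and $\beta:=80m\lambda_L^2/(p\lambda_S^2)\le1/2$.

For the $\ell_1$ norm, the usual tuning $\lambda_S/\lambda_L\asymp\sqrt{\log p/p}$ of [2] gives $\beta\asymp1/\log p$. Throughout, $c,C>0$ depend only on $\kappa$, or on the constant $M$ below, and may change from line to line.

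**Applications.** Appendix 6.1 verifies (A1) and (A2), with $\kappa=\kappa(M)$, in two models.

- *Least squares.* Here $\mathbb E=\mathbb R^{q\times p}$ and $\mathcal L(\Theta)=\frac12\langle\Theta,H\Theta\rangle$, where $H$ has spectrum in $[1/M,M]$. The data are $Y=H\Theta^*+N$, with $N\sim\mathcal N(0,\sigma^2H)$ and $\Theta^*$ arbitrary. We may take $\rho=\min(1,\sigma\sqrt p/\lambda_L)$, and $\mathbb P(Y\notin\mathcal Y)\le e^{-2p}$. We call the case $H=I$ *denoising*.
- *Gaussian graphical models.* Here $\mathcal L=-\log\det$ and $Y=-\hat\Sigma$. The matrix $\hat\Sigma$ is the sample covariance of $n$ centered Gaussian vectors whose covariance $\Sigma$ has spectrum in $[1/M,M]$. If $\sqrt{p/n}\le\lambda_L\le c$, we may take $\rho=\sqrt{p/n}/\lambda_L$, and $\mathbb P(Y\notin\mathcal Y)\le2e^{-p}$.

**Earlier work.** For least squares, (2) is dual to Dykstra's algorithm [22]. Its general guarantee is sublinear [5], and it can stall for arbitrarily long [4]. Linear rates follow from error bounds or partial smoothness under nondegeneracy conditions [17, 24, 27], with constants that depend on the geometry of the instance. Genericity results [13] and smoothed analyses [3, 21] remove degeneracy by perturbing all linear terms or all entries of the problem's matrix. The former are qualitative, and the latter give bounds polynomial in the dimension.

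The closest quantitative result is that of Agarwal, Negahban and Wainwright [1]. They prove dimension-free geometric convergence for matrix decomposition under a spikiness constraint, down to a statistical tolerance. Fast nonconvex methods [12, 18], and their link to the convex estimator [11], require incoherence. To our knowledge, no dimension-free rate of convergence to the exact minimizer was known without such hypotheses.

## 3 Our framework

In this section and in Appendices 6.2–6.8 we take $\lambda_L=1$ and write $\gamma=\lambda_S/\lambda_L$. This amounts to replacing $\mathcal L(\Theta)$ by $\lambda_L^{-2}\mathcal L(\lambda_L\Theta)$ and $Y$ by $Y/\lambda_L$, which preserves the assumptions. The optimality conditions are

$$\|Z\|\le1,\quad \max_g\|Z_g\|_F\le\gamma,\quad\langle Z,\hat L\rangle=\|\hat L\|_*,\quad\langle Z,\hat S\rangle=\gamma\mathcal R(\hat S).\tag{3}$$

Our central object is the slack in the first constraint,

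$$Q=(I-Z^TZ)^{1/2}.$$

### 3.1 From slack to quadratic growth

**Lemma 1.** *Let $Z$ be any matrix with $\|Z\|\le1$, and let $Q$ be its slack.*

*(a) For every $L$, $\ \|LQ\|_F^2\le2\|L\|\,\big(\|L\|_*-\langle Z,L\rangle\big)$.*

*(b) For $s>0$, the tiles with $\|Z_g\|_F\ge s$ cover at most $m/s^2$ entries of each row.*

By (3), $\hat LQ=0$ and every row of $\hat S$ has at most $m/\gamma^2$ nonzero entries. So the components should be separated if $Q$ is bounded below on sparse vectors. Put $d=5m/\gamma^2$, and call a vector *$d$-sparse* if it has at most $d$ nonzero entries.

**Proposition 1.** *Assume (A1), and let $Y\in\mathcal Y$, $K\ge1$ and $0<\alpha\le1$. Suppose that $\|\hat L\|\le K$ and that $|Q^2v|\ge\alpha|v|$ for all $d$-sparse $v$. Then, whenever $L+S\in\mathcal D$,*

$$\|L-\hat L\|_F^2+\|S-\hat S\|_F^2\le C\alpha^{-2}\,(K+\|L\|)\,\big(F(L,S)-F^\star\big).$$

Both statements are proved in Appendix 6.2. The hypothesis on $Q$ is a quantitative relative of the restricted injectivity conditions in [15, 17]. The main work is to show that it need not be assumed.

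### 3.2 Noise creates slack

**Proposition 2.** *Assume (A1)–(A3). Fix a unit vector $v\in\mathbb R^p$, $K\ge1$ and $\alpha>0$. Let $\mathcal B$ be the set of $Y\in\mathcal Y$ for which $Z$ is unsaturated, some minimizer has $\|\hat L\|\le K$, and $|Q^2v|\le\alpha$. Then*

$$\mathbb P(Y\in\mathcal B)\le(CK\alpha/\rho)^{p/8}.$$

The exponent is proportional to $p$, so we can afford a union bound over all sparse vectors. Combining a small-ball estimate with a net is familiar from eigenvector delocalization [20]. Our matrix $Z$, however, solves a convex program, and its entries are dependent.

We handle the dependence by moving the data in a direction chosen by the solution. For $w\in\mathbb R^p$, let $X_w(Z)$ be the gradient in $\mathbb E$ of the quadratic form $Z\mapsto\langle Zv,Zw\rangle$, and define

$$\Phi_w(Y)=Z+\nabla\mathcal L\big(\hat\Theta-X_w(Z)\big).\tag{4}$$

The proof, in Appendix 6.3, rests on two properties of these maps.

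**Property (I).** For small $w$, $\Phi_w$ shrinks the probability of $\mathcal B$ by a factor of at most $C^p$, although $\mathbb E$ may have dimension $p^2$.

**Property (II).** For each $Y_0$, the set of $w$ with $Y_0\in\Phi_w(\mathcal B)$ is thin in $p/4$ directions.

Averaging over $w$ gives the proposition. Proving anti-concentration by an inexpensive change of measure is a known idea; see, for example, [10]. The map (4) is designed so that monotonicity of subgradients yields Property (II) without any knowledge of the active set.

## 4 Convergence

For a minimizer $(\hat L,\hat S)$, define

$$K=\max\big(1,\|\hat L\|/\lambda_L\big),\qquad A=(K/\rho)^{2+2\beta},\qquad\chi=AK.$$

The number $\chi$ serves as the condition number. Under (A3), $\chi\le K^4/\rho^3$. If $\beta=O(1/\log p)$ and $K/\rho\le p^{O(1)}$, then $\chi=O(K^3/\rho^2)$.

**Theorem 1.** *Assume (A1)–(A3). The following holds with probability at least $1-e^{-p}-\mathbb P(Y\notin\mathcal Y)$. If the residual is unsaturated, then (1) has a unique minimizer, and for all $(L,S)$ with $L+S\in\mathcal D$,*

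$$\|L-\hat L\|_F^2+\|S-\hat S\|_F^2\le CA\,\big(K+\|L\|/\lambda_L\big)\big(F(L,S)-F^\star\big).\tag{5}$$

The proof is in Appendix 6.4. We next apply (5) to the iteration (2), started from any point where $F$ is finite. Write $\Gamma_t=F(L_t,S_t)-F^\star$.

**Theorem 2.** *Assume (A1), and suppose that $Y\in\mathcal Y$ and that (5) holds.*

*(a) Every sweep with $t\ge1$ and $\|L_t\|\le2K\lambda_L$ satisfies $\Gamma_{t+1}\le(1-c/\chi)\Gamma_t$. There are at most $CA^2\Gamma_1/\lambda_L^2$ other sweeps with $t\ge1$.*

*(b) For denoising with $L_0=0$ and $0<\epsilon<1$, we have $\|S_{t+1}-\hat S\|_F\le\|L_t-\hat L\|_F\le\epsilon\|\hat L\|_F$ as soon as*

$$t\ge C\big(A\|\hat L\|_F/\lambda_L+\chi\log(2/\epsilon)\big).$$

The proof is in Appendix 6.5. The first term in (b) is at most $\chi\sqrt{\operatorname{rank}\hat L}$.

For denoising with $q\le p/2$, the two theorems place no condition at all on the signal. Comparison with the point $(Y,0)$ gives $\|\hat L\|_*\le\|Y\|_*$. Under (A3), the number of sweeps is thus at most $\log(2/\epsilon)$ times a polynomial in $\|Y\|_*/\lambda_L$ and $1/\rho$.

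Neither exponent in $K^3/\rho^2$ can be improved.

**Theorem 3.** *Consider denoising with the $\ell_1$ norm, $p\ge9$, $\lambda_L=1$ and $\rho=\sigma\sqrt p\le1/16$. Let $\lambda_S=1/k$ for a positive integer $k\le\min(q,\sqrt{p/\log p})$. Let $\Theta^*=\theta uv^T$, where $\theta\ge C$ and each of the unit vectors $u,v$ has $k$ entries equal to $k^{-1/2}$. With probability at least $1-C/p$, every minimizer satisfies $c\theta\le\|\hat L\|\le\|\hat L\|_*\le C\theta$, and the iterates from $L_0=0$ satisfy*

$$\|L_t-\hat L\|_F\ge\tfrac12\|\hat L\|_F\qquad\text{for all }t\le c\,\theta^3/\rho^2.$$

The proof is in Appendix 6.6. To compare the bounds, take $p$ large, $q=\lfloor p/2\rfloor$, $k=\lfloor\sqrt{p/\log p}/13\rfloor$ and $\theta/\rho\le p^{10}$. Theorems 1–3 then show that halving the initial error takes $\Theta(K^3/\rho^2)$ sweeps. Theorem 3 also shows that the noise is needed: for a fixed signal, the number of sweeps diverges as $\sigma\to0$.

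## 5 Applications

Both $K$ and the residual condition refer to the solution. We now bound them in terms of the signal. In this section $\mathcal R$ is the $\ell_1$ norm and $\lambda_S=13\lambda_L\sqrt{\log p/p}$.

The signal is $\Theta^*=L^*+S^*$, where $S^*$ has at most $d_*\le\lambda_L/(16\lambda_S)$ nonzero entries in each row and column. The singular vectors of $L^*$ are arbitrary, so the pair $(L^*,S^*)$ need not be identifiable. Both corollaries are proved in Appendix 6.8.

### 5.1 Noisy robust PCA

**Corollary 1.** *Consider denoising with $\lambda_L=32\sigma\sqrt p$. Suppose that $K_*:=\max(1,\|L^*\|_*/\lambda_L)\le cp$. With probability at least $1-C/p$, the minimizer is unique, and (2) started at $L_0=0$ reaches $\|L_t-\hat L\|_F\le\epsilon\|\hat L\|_F$ within $CK_*^3\log(2/\epsilon)$ sweeps, for every $\epsilon\in(0,1)$.*

For bounded rank and bounded signal-to-noise ratio $\|L^*\|/(\sigma\sqrt p)$, this is $O(\log(2/\epsilon))$ sweeps, however large the matrix and the outliers are.

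### 5.2 Graphical models with latent variables

Here $\Theta^*=\Sigma^{-1}$, the matrix $S^*$ describes the conditional graph, and $L^*$ is the effect of the hidden variables.

**Corollary 2.** *Let $\lambda_L=C_0\sqrt{p/n}$ for a suitable $C_0=C_0(M)$, and let $n\ge Cp$. Suppose that*

$$K_*:=1+\|L^*\|_*\sqrt{n/p}+d_*\log p\le cp.$$

*With probability at least $1-C/p$, the minimizer is unique, and (5) and Theorem 2(a) hold with $\chi\le CK_*^3$.*

This also controls the inner loop of a proximal Newton method near the solution. The quadratic model at $\hat\Theta$ has the form (1), with the same minimizer and residual. The minimizers and residuals of nearby models converge to these as the expansion point tends to $\hat\Theta$. Hence the hypotheses of Proposition 1 persist near $\hat\Theta$, with $2K$ and $\alpha/2$ in place of $K$ and $\alpha$. Theorem 2(a) then applies to each such subproblem.

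**Scope.** As in [19], our low-rank component may be indefinite. The program in [8, 16] adds the constraint $L\preceq0$. If $\hat L\preceq0$, it has the same solution and inherits (5); otherwise our results do not cover it. We also do not analyze active subspace selection, more than two components, or the weight $\lambda_S=\lambda_L/\sqrt p$ of [7], which misses (A3) by a constant factor.

## 6 Appendix

### 6.1 Verification of (A1) and (A2)

**Least squares.** Take $\mathcal D=\mathbb E$ and $\mathcal Y=\{\|N\|<4\sigma\sqrt{Mp}\}$. A standard Gaussian $q\times p$ matrix has norm at least $4\sqrt p$ with probability at most $e^{-2p}$. Anderson's inequality then gives $\mathbb P(Y\notin\mathcal Y)\le e^{-2p}$.

The Hessian is constant, so only the density bound needs checking. In (A2) we have $\|X\|_F\le\sigma\sqrt p$ and $\|X\|_*\le2\sigma\sqrt p$. Therefore

$$\log\frac{f(Y+HX)}{f(Y)}=-\frac{\langle N,X\rangle}{\sigma^2}-\frac{\langle X,HX\rangle}{2\sigma^2}\ge-9Mp.$$

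**Graphical models.** Put $\nu=\sqrt{p/n}$. Take $\mathcal D=\{I/(2M)\prec\Theta\prec2MI\}$ and $\mathcal Y=\{\|\hat\Sigma-\Sigma\|<C_1\nu\}$. For a suitable $C_1(M)$, this event has probability at least $1-2e^{-p}$ [23].

Since $\nu\le\lambda_L\le c$, we have $\hat\Sigma\succ0$ on $\mathcal Y$, and $\|\Theta^{-1}-\hat\Sigma\|\le\lambda_L$ implies $\|\Theta-\Sigma^{-1}\|\le C\lambda_L$. The Hessian is $U\mapsto\Theta^{-1}U\Theta^{-1}$. This gives (A1).

For (A2), the matrix $E=(\Theta+X)^{-1}-\Theta^{-1}$ has rank at most 4, and $\|E\|_F\le4M^2\|X\|_F$. The difference of the Hessians is

$$U\mapsto EU(\Theta+X)^{-1}+\Theta^{-1}UE.$$

It has rank at most $8p$ and norm at most $C\|X\|_F\le C\|X\|_F/\lambda_L$.

The logarithm of the Wishart density of $\hat\Sigma$ has gradient

$$\tfrac n2(\hat\Sigma^{-1}-\Sigma^{-1})-\tfrac{p+1}2\hat\Sigma^{-1}.$$

On the segment from $\hat\Sigma$ to $\hat\Sigma-E$, this gradient has operator norm at most $C\sqrt{np}$. Since $\|E\|_*\le C\nu$, the log-density changes by at most $Cp$. ∎

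### 6.2 Proofs of Lemma 1 and Proposition 1

**Lemma 1.** For (a), let $L=\sum_is_iu_iv_i^T$ be a singular value decomposition. Then

$$\|L\|_*-\langle Z,L\rangle\ge\sum_is_i(1-|Zv_i|)\ge\tfrac12\sum_is_i|Qv_i|^2,$$

while $\|LQ\|_F^2=\sum_is_i^2|Qv_i|^2$.

For (b), a strip of $m_1$ rows of $Z$ has squared Frobenius norm at most $m_1$. It therefore contains at most $m_1/s^2$ such tiles, each of width $m_2$. ∎

**Proposition 1.** Write $\Delta_L=L-\hat L$, $\Delta_S=S-\hat S$, $\Delta=\Delta_L+\Delta_S$ and $\Gamma=F(L,S)-F^\star$. By (A1) and (3),

$$\Gamma\ge\frac{\|\Delta\|_F^2}{2\kappa}+\big(\|L\|_*-\langle Z,L\rangle\big)+\sum_g\big(\gamma\|S_g\|_F-\langle Z_g,S_g\rangle\big),\tag{6}$$

and every term on the right is nonnegative.

Call a tile *heavy* if $\|Z_g\|_F\ge\gamma/2$ or $\|(\Delta_L)_g\|_F>\gamma\|\Delta_L\|$. Split $\Delta_S=B+B'$ into its parts on the heavy tiles and on the others. Lemma 1(b), applied to $Z$ and to $\Delta_L/\|\Delta_L\|$ when $\Delta_L\ne0$, shows that the rows of $B$ are $d$-sparse.

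On the other tiles $\hat S$ vanishes, so (6) gives $\gamma\mathcal R(B')\le2\Gamma$. Consequently

$$\|B'\|_F^2=\langle B',\Delta-\Delta_L\rangle\le\|B'\|_F\|\Delta\|_F+2\|\Delta_L\|\Gamma,$$

and thus $\|B'\|_F^2\le\|\Delta\|_F^2+4\|\Delta_L\|\Gamma$.

Now apply the hypothesis on $Q$ to each row of $B=\Delta-\Delta_L-B'$. Since $\|Q\|\le1$ and $\hat LQ=0$,

$$\alpha\|B\|_F\le\|BQ^2\|_F\le\|BQ\|_F\le\|\Delta\|_F+\|LQ\|_F+\|B'\|_F.$$

By (6) and Lemma 1(a), the square of each term on the right is at most $C(K+\|L\|)\Gamma$. This bounds $\Delta_S=B+B'$, and hence also $\Delta_L=\Delta-\Delta_S$. ∎

### 6.3 Proof of Proposition 2

We may assume $\alpha\le1/8$, since otherwise the bound is trivial.

**Step 1: dependence on the data.** Let $Y,Y'\in\mathcal Y$ have minimizers $(L,S),(L',S')$, with sums $\Theta,\Theta'$ and residuals $Z,Z'$. Put $D=Z'-Z$ and $\Delta=\Theta'-\Theta$. By (3), $\langle D,\Delta\rangle$ is a sum of four nonnegative terms, one for each of $L,S,L',S'$. In particular,

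$$\langle D,\Delta\rangle\ge\|L'\|_*-\langle Z,L'\rangle\ge0.\tag{7}$$

We also have $Y'-Y=D+\bar H\Delta$, where $\bar H$ is the average of $\nabla^2\mathcal L$ over a segment in $\mathcal D$. Pairing this identity with $\Delta$ and with $\bar H^{-1}D$ gives

$$\max(\|\Delta\|_F,\|D\|_F)\le\kappa\|Y'-Y\|_F.$$

So $\hat\Theta$ and $Z$ are well-defined $\kappa$-Lipschitz functions on $\mathcal Y$.

By (3) and compactness of $\{\|L\|\le K\}$, the set $\mathcal B$ is relatively closed in $\mathcal Y$, hence $\sigma$-compact. All continuous images used below are therefore measurable.

**Step 2: two points with the same image.** The matrix $X_w(Z)$ equals $Z(vw^T+wv^T)$, or the symmetric part of this in the symmetric case. It is linear in $w$ and in $Z$, has rank at most 4, and satisfies $\|X_w(Z)\|_F\le2|w|\|Z\|$. The operator $X_w$ on $\mathbb E$ has rank at most $2p$, because it factors through $(Zv,Zw)$.

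From now on, $w$ ranges over the ball of radius $r=\rho/(8\kappa^2)$. Then $\hat\Theta-X_w(Z)\in\mathcal D$ by (A1).

Suppose that $Y,Y'\in\mathcal B$ and $\Phi_w(Y)=\Phi_{w'}(Y')$, and put $h=w'-w$. Subtracting the two instances of (4) gives, for another averaged Hessian $\bar H$,

$$\Delta=X_h(Z)+X_{w'}(D)-\bar H^{-1}D.\tag{8}$$

Expanding the quadratic form that defines $X_h$, we get

$$\langle X_h(Z),D\rangle=h^T(Q^2-Q'^2)v-\langle Dv,Dh\rangle\le2\alpha|h|+2r\|D\|_F^2.$$

Also $\langle X_{w'}(D),D\rangle\le2r\|D\|_F^2$. Pair (8) with $D$ and use $4r\le1/(2\kappa)$ to obtain

$$\langle D,\Delta\rangle+\frac{\|D\|_F^2}{2\kappa}\le2\alpha|h|.\tag{9}$$

If $h=0$, then (7)–(9) force $D=\Delta=0$, so $Y=Y'$. Thus each $\Phi_w$ is injective on $\mathcal B$.

**Step 3: Property (I).** Write $X=X_w(Z)$. The map

$$\Phi_w(Y)=Y+\nabla\mathcal L(\hat\Theta-X)-\nabla\mathcal L(\hat\Theta)$$

is Lipschitz on $\mathcal Y$. Let $J_\Theta$ and $J_Z$ be the derivatives of $\hat\Theta$ and $Z$, which exist almost everywhere. The derivative of $\Phi_w$ is

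$$I+\big[\nabla^2\mathcal L(\hat\Theta-X)-\nabla^2\mathcal L(\hat\Theta)\big]J_\Theta-\nabla^2\mathcal L(\hat\Theta-X)\,X_w\,J_Z.$$

By (A1) and (A2), this differs from $I$ by an operator of rank at most $10p$ and norm at most $4\kappa^2r\le1/2$. Its determinant therefore has absolute value at least $2^{-10p}$.

Assumption (A2) also gives $f(\Phi_w(Y))\ge e^{-\kappa p}f(Y)$. The change of variables formula for injective Lipschitz maps [14] now yields

$$\int_{\mathcal B}f\le e^{\kappa p}2^{10p}\int_{\Phi_w(\mathcal B)}f.\tag{10}$$

**Step 4: Property (II).** Fix $Y_0$ and let $\mathcal W=\{w:|w|\le r,\ Y_0\in\Phi_w(\mathcal B)\}$. Suppose $\mathcal W$ is nonempty. Fix one $w\in\mathcal W$, the corresponding $Y\in\mathcal B$, and a minimizer $(L,S)$.

Let $P$ project onto the eigenvectors of $Z^TZ$ with eigenvalue at most $1/4$. Since $Z$ is unsaturated, $\dim\ker P\le p/2$. Moreover $Q^2\succeq\frac34P$, so $LP=0$.

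Take any $w'\in\mathcal W$, with data $Y'$ and a minimizer satisfying $\|L'\|\le K$. By (7), (9) and Lemma 1(a),

$$\|L'P\|_F^2+\|D\|_F^2\le CK\alpha r.$$

Substituting $\Delta=(L'-L)+(S'-S)$ into (8) gives

$$\big\|\big(X_h(Z)-(S'-S)\big)P\big\|_F\le\tau:=C\sqrt{K\alpha r}.\tag{11}$$

We now extract $h$ from a single row of (11). Each row of $S'-S$ is supported on a set $J$ with $|J|\le2m/\gamma^2\le p/80$. Put $u=Zv$, so that $|u|^2=1-v^TQ^2v\ge7/8$.

*Rectangular case.* Row $i$ of $X_h(Z)$ is $u_ih+(Zh)_iv$. For some $i$ with $u_i\neq0$, row $i$ of the matrix in (11) has norm at most $2\tau|u_i|$. Hence $h$ is within $2\tau$ of the subspace

$$\ker P+\operatorname{span}(v)+\mathbb R^J.$$

*Symmetric case.* Row $i$ of $X_h(Z)$ is

$$\tfrac12\big[(u_iI+v_iZ)h+h_iu+(Zh)_iv\big].$$

The indices with $|u_i|\ge\frac34|v_i|$ contribute at least $\frac78-\frac9{16}>\frac14$ to $|u|^2$. So for one of them, with $u_i\ne0$, row $i$ of the matrix in (11) has norm at most $2\tau|u_i|$.

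The matrix $Z$ commutes with $P$, and $\|ZP\|\le1/2$. Therefore $I+(v_i/u_i)Z$ has an inverse $T_i$ on the range of $P$, with $\|T_i\|\le3$. Hence $h$ is within $12\tau$ of the subspace

$$\ker P+T_iP\big(\operatorname{span}(u,v)+\mathbb R^J\big).$$

In both cases the subspace is determined by $(i,J)$ and the fixed pair $(Z,v)$. Its dimension $\ell$ is at most $p/2+2+p/80\le3p/4$. Thus $\mathcal W$ lies within $12\tau$ of a union of at most $p2^p$ affine subspaces, each of dimension at most $3p/4$.

We may assume $\tau\le r$, since otherwise the proposition is trivial. The points of the ball within $12\tau$ of one such subspace are covered by $(3r/\tau)^\ell$ balls of radius $13\tau$. Therefore

$$\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}\{|w|\le r\}}\le p\,2^p\,39^p\,(\tau/r)^{p/4}.\tag{12}$$

**Step 5: averaging.** Average (10) over $w$ uniform in the ball. By Fubini's theorem and (12),

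$$\mathbb P(Y\in\mathcal B)\le C^p(\tau/r)^{p/4}.$$

Since $(\tau/r)^2\le CK\alpha/\rho$, the proposition follows. ∎

###  6.4 Proof of Theorem 1

If $d<1$, the hypothesis on $Q$ in Proposition 1 is vacuous and we are done. So let $d\ge1$, and put $\eta=d/p=\beta/16\le1/32$. For $j\ge0$ set

$$\alpha_j=c_0(\rho/2^j)^{1+\beta},$$

where $c_0\le1$ will be chosen small.

The $d$-sparse unit vectors have an $\alpha_j$-net of unit vectors with at most $2^p(3/\alpha_j)^d$ points. Since $\|Q^2\|\le1$, if some $d$-sparse unit vector has $|Q^2v|\le\alpha_j$, then some net point has $|Q^2v|\le2\alpha_j$.

Consider the event that this happens while $Y\in\mathcal Y$, $Z$ is unsaturated, and some minimizer has $\|\hat L\|\le2^j$. By Proposition 2, its probability is at most

$$2^p(3/\alpha_j)^{\eta p}\,(C2^j\alpha_j/\rho)^{p/8}\le\big(C\alpha_j^{1-8\eta}2^j/\rho\big)^{p/8}\le\big(Cc_0^{3/4}\big)^{p/8}\,2^{-jd/2}.$$

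The last step uses $(1+16\eta)(1-8\eta)\ge1+4\eta$ and $\rho\le1$. For small $c_0$, these bounds sum to at most $e^{-p}$.

Suppose that none of these events occurs, that $Y\in\mathcal Y$, and that $Z$ is unsaturated. Take any minimizer and choose $j$ with $K\le2^j<2K$. Proposition 1 applies with $\alpha=\alpha_j\ge cA^{-1/2}$ and gives (5). Applying (5) to a second minimizer proves uniqueness. ∎

### 6.5 Proof of Theorem 2

**(a)** Let $t\ge1$, and put $\Theta_t=L_t+S_t$, $Z_t=Y-\nabla\mathcal L(\Theta_t)$ and $K_t=K+\|L_t\|$. Optimality of $L_t$ gives $Z_t\in\partial\|L_t\|_*$. Hence $\|Z_t\|\le1$, and by convexity

$$-\langle Z_t,\hat S-S_t\rangle+\gamma\mathcal R(\hat S)-\gamma\mathcal R(S_t)\le-\Gamma_t.$$

For $0\le s\le1/K_t$, the point

$$\Theta_t+s(\hat S-S_t)=(1-s)\Theta_t+s\hat\Theta+s(L_t-\hat L)$$

lies in $\mathcal D$, by (A1) and convexity of $\mathcal D$. Compare $S_{t+1}$ with $S_t+s(\hat S-S_t)$ and then use (5):

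$$\Gamma_{t+1}\le(1-s)\Gamma_t+\tfrac\kappa2s^2\|\hat S-S_t\|_F^2\le(1-s+CAK_ts^2)\,\Gamma_t.$$

The choice $s=c/(AK_t)$ gives

$$\Gamma_t-\Gamma_{t+1}\ge c\,\Gamma_t/(AK_t).$$

If $\|L_t\|\le2K$, this is the stated contraction. Otherwise $\|L_t-\hat L\|\ge K_t/3$, so (5) gives $\Gamma_t\ge cK_t/A$. The objective then drops by at least $c/A^2$, which can happen at most $CA^2\Gamma_1$ times.

**(b)** Let $\varphi(L)=\min_SF(L,S)$. Up to a constant, $\varphi$ is $\|L\|_*$ plus the Moreau envelope of $\gamma\mathcal R$ evaluated at $Y-L$. The envelope has a 1-Lipschitz gradient, and (2) is the proximal gradient method for $\varphi$ with unit step. The basic inequality for that method [6, Lemma 2.3] states that, for every $U$,

$$\|L_{t+1}-U\|_F^2\le\|L_t-U\|_F^2+2\big(\varphi(U)-\varphi(L_{t+1})\big).\tag{13}$$

Take $U=\hat L$ and put $\delta_t=\|L_t-\hat L\|_F$. Since $\|L_{t+1}\|\le K+\delta_{t+1}$, inequalities (5) and (13) give

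$$\delta_t\ge\delta_{t+1}\Big(1+\frac{c}{A(K+\delta_{t+1})}\Big).$$

A sweep with $\delta_{t+1}\ge K$ reduces $\delta_t$ by at least $c/A$, so there are at most $CA\|\hat L\|_F$ such sweeps. Every other sweep multiplies $\delta_t$ by at most $1-c/\chi$. Finally, $\|S_{t+1}-\hat S\|_F\le\delta_t$ because proximal maps are nonexpansive. ∎

### 6.6 Proof of Theorem 3

Let $I_0,J_0$ be the supports of $u,v$. Let $N_0$ equal $N$ on the block $I_0\times J_0$ and zero elsewhere. Put

$$a=(N-N_0)v,\qquad b=(N-N_0)^Tu.$$

These vectors vanish on $I_0$ and $J_0$ respectively, and $b$ has $p-k\ge p/2$ independent $\mathcal N(0,\sigma^2)$ entries. With probability at least $1-C/p$,

$$\|N\|\le4\rho,\qquad\|N\|_\infty\le3\sigma\sqrt{\log p}\le\gamma/4,\qquad|b|\ge\rho/2.$$

We work on this event, where also $|a|,|b|\le4\rho$. Lemma 2 of Appendix 6.7, applied with $L^\circ=\Theta^*$, $S^\circ=0$ and $Z_1=N$, gives $\|\hat L\|_*\le C\theta$.

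**A dual point.** Define

$$N'=N-N_0-ub^T-av^T=(I-uu^T)(N-N_0)(I-vv^T).$$

Then $\|N'\|\le8\rho\le1/2$, and $N'$ vanishes on the block. The matrices $ub^T$ and $av^T$ have disjoint supports, and their nonzero entries are averages of entries of $N$. Hence $\|N'\|_\infty\le\gamma/2$.

So $Z_0=uv^T+N'$ satisfies $\|Z_0\|=1$ and $\|Z_0\|_\infty=\gamma$. Up to an additive constant, $F$ equals

$$\Psi(L,S)=\tfrac12\|Y-Z_0-L-S\|_F^2+\big(\|L\|_*-\langle Z_0,L\rangle\big)+\big(\gamma\|S\|_1-\langle Z_0,S\rangle\big),$$

which is a sum of three nonnegative terms.

**A nearly flat segment.** For $1\le s\le\theta-2$, let

$$L^s=s\,uv^T+ub^T+av^T,\qquad S^s=(\theta-1-s)uv^T+N_0.$$

Their sum is $Y-Z_0$, and $S^s$ is nonnegative and supported on the block. Only the middle term of $\Psi$ survives. The nuclear norm of $L^s$ is that of a $2\times2$ matrix with rows $(s,|b|)$ and $(|a|,0)$. Therefore

$$\Psi(L^s,S^s)=\sqrt{s^2+(|a|+|b|)^2}-s\le32\rho^2/s.\tag{14}$$

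**The solution is large.** Let $\psi=\min\Psi$. Taking $s=\theta-2$ in (14) gives $\psi\le256|b|^2/\theta$.

Since $I-Z_0^TZ_0\succeq\frac34(I-vv^T)$ and $b\perp v$, Lemma 1(a) gives $|\hat Lb|\le|b|\sqrt{3\|\hat L\|\psi}$. The entries of $\hat S$ outside the block have $\ell_1$ norm at most $2\psi/\gamma$, so $\langle\hat S,ub^T\rangle\le\psi/2$. Thus

$$|b|^2=\langle Y-Z_0,ub^T\rangle\le|b|\sqrt{2\psi}+|b|\sqrt{3\|\hat L\|\psi}+\psi/2.$$

For $\theta\ge C$, the first and last terms together are at most $|b|^2/2$. It follows that $\|\hat L\|\ge c_0\theta$, with $c_0=1/3072$.

**The iterates stay small.** Take $s=c_0\theta/10$, so that $\|L^s\|_F\le2s$. Sum (13) with $U=L^s$, using (14) and $\Psi\ge0$:

$$\|L_t-L^s\|_F^2\le4s^2+64t\rho^2/s.$$

For $t\le5s^3/(64\rho^2)$, this yields $\|L_t\|_F\le5s\le\|\hat L\|_F/2$, which proves the theorem. ∎

### 6.7 An a priori bound

**Lemma 2.** *Assume (A1). Let $Y\in\mathcal Y$, $\Theta^\circ=L^\circ+S^\circ\in\mathcal D$ and $Z^\circ=Y-\nabla\mathcal L(\Theta^\circ)$. Suppose that $Z_1\in\gamma\,\partial\mathcal R(S^\circ)$ and $\|Z_1\|\le1/4$. Put*

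$$\omega=\|L^\circ\|_*+\|Z^\circ-Z_1\|_F^2.$$

*Then every minimizer has $\|\hat L\|_*\le C\omega$, and $Z$ is unsaturated if $\omega\le cp$.*

*Proof.* Put $\Delta=\hat\Theta-\Theta^\circ$. By (3) and (A1),

$$\langle Z-Z_1,\hat S-S^\circ\rangle\ge0,$$

$$\langle Z-Z_1,\hat L-L^\circ\rangle\ge\tfrac34\|\hat L\|_*-\tfrac54\|L^\circ\|_*,$$

$$\langle Z-Z^\circ,\Delta\rangle\le-\|\Delta\|_F^2/\kappa.$$

Combining these gives

$$\tfrac34\|\hat L\|_*+\|\Delta\|_F^2/\kappa\le\tfrac54\|L^\circ\|_*+\|Z^\circ-Z_1\|_F\|\Delta\|_F.$$

Hence $\|\hat L\|_*+\|\Delta\|_F^2\le C\omega$. Since $\|Z-Z^\circ\|_F\le\kappa\|\Delta\|_F$, we also get $\|Z-Z_1\|_F^2\le C\omega$. By Weyl's inequality, at most $16\|Z-Z_1\|_F^2$ singular values of $Z$ exceed $1/2$. ∎

### 6.8 Proofs of Corollaries 1 and 2

In both models put $N=Y-\nabla\mathcal L(\Theta^*)$. With probability at least $1-C/p$,

$$Y\in\mathcal Y,\qquad\|N\|\le1/8,\qquad\|N\|_\infty\le\gamma.$$

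For denoising, this follows from Appendix 6.1 and the Gaussian tail bound. For the graphical model, it follows from Appendix 6.1 and Bernstein's inequality for the entries of $\hat\Sigma$ [23], once $C_0$ is large.

We apply Lemma 2 with $L^\circ=L^*$.

- *Denoising.* Let $Z_1$ be $S^*+N$ with its entries clipped to $[-\gamma,\gamma]$, and let $S^\circ=S^*+N-Z_1$. Then $Z^\circ=Z_1$.
- *Graphical model.* Let $S^\circ=S^*$. Let $Z_1$ equal $\gamma\operatorname{sign}(S^*)$ on the support of $S^*$, and $N$ elsewhere. Then $\|Z^\circ-Z_1\|_F^2\le4\gamma^2d_*p\le Cd_*\log p$.

In either case, $Z_1-N$ is supported on the support of $S^*$, with entries at most $2\gamma$ in absolute value. So

$$\|Z_1\|\le1/8+2\gamma d_*\le1/4.$$

Lemma 2 now gives $\|\hat L\|_*\le CK_*$. Since $K_*\le cp$, it also shows that $Z$ is unsaturated.

Finally, $K_*\le cp$ forces $p\ge9$, and the tuning gives $2\beta\le1/\log p$, so (A3) holds. The quantity $\rho$ is a constant and $K\le Cp$, so $A\le CK_*^2$. Hence $\chi$ and $A\|\hat L\|_F$ are both at most $CK_*^3$, and Theorems 1 and 2 complete the proof. ∎
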